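# The Optimal Delay of Non-Bayesian Social Learning with Observation Reuse

Claude

*Autonomous unpublished manuscript*

We study how far agents who pool their beliefs geometrically must lag behind a fusion center when each agent may reuse its $M$ most recent observations. The lag, or delay, is measured on the beliefs that the agents exchange, with identically distributed Gaussian observations. For every connected undirected graph $G$ on $n$ agents, we define a number $\Gamma(G,M)$ from the sizes of its balls. Every rule with nonnegative pooling weights has delay at least $\Gamma/432$, however its pooling and reuse weights vary over agents and time. If $M$ is at least polylogarithmic in $n$, a rule designed from the graph attains this bound up to a polylogarithmic factor. In particular, the delay is at least of order $\sqrt n+n/M$ on every graph, including the complete graph, and plain observation reuse attains this order on expanders. For binary observations, we also prove a lower bound that allows arbitrary local scores, such as a varentropy penalty. It loses only a factor $\log n$ on graphs whose balls of equal radius have comparable sizes.

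CCS Concepts: • **Mathematics of computing** → **Probabilistic inference problems**;

Additional Key Words and Phrases: Non-Bayesian social learning, observation reuse, learning delay, volume growth, varentropy

## 1 INTRODUCTION

A fusion center adds up the log-likelihoods of all observations in a network. A non-Bayesian agent instead takes a weighted geometric mean of its neighbors' beliefs and multiplies it by a local likelihood [8–10]. Averaging eventually dilutes each observation by a factor of about $n$. A new observation must therefore enter its owner's belief with far more weight than it deserves, and this excess weight acts as noise.

Bhotto and Tay [2] proposed to accelerate learning by using each observation in $M$ consecutive updates and by adding a varentropy term to the local score. Their proposal raises the question of how much speed such devices can ever provide. We compare the agents with a fusion center and optimize over all weights. The answer is governed by the volume growth of the graph.

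### 1.1 Related Work

Nedić, Olshevsky and Uribe [10] gave finite-time concentration bounds for geometric pooling. The ORV algorithm of [2] adds reuse and the varentropy term to that rule, and ORLKL is its version without the varentropy term. An acceleration of order $M^2$ is reported in [2] for a bound on the decay of wrong beliefs. That decay can be changed by rescaling all log-beliefs, which changes no decision, so we work with error probabilities.

Huang and Wang [7] showed that geometric pooling with suitable likelihood exponents stays within a constant delay of the fusion center. Scala et al. [11] found the exact asymptotic loss of the traditional rule for Gaussian observations. The closest work is that of Carpentiero et al. [3]. They showed that the best unrestricted protocol has an asymptotic delay equal to a weighted mean distance in the graph, and that the traditional rule does not attain it. These results concern either a given rule or unrestricted protocols. They do not determine what geometric pooling can achieve with better weights or with reuse.

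The importance of negative weights, or anti-imitation, was identified by Eyster and Rabin [6] for sequential learning and by Dasaratha, Golub and Hak [5] for a changing state. Our lower bounds quantify the cost of excluding such weights when the state is fixed. The first of them resembles the hybrid argument for spatial quantum search [1]. Our construction draws on multiscale gossip [12], on lifted Markov chains [4], and on the inverse-centrality likelihood exponents of [7].

### 1.2 Our Contributions

For Gaussian observations, we characterize the optimal delay of geometric pooling on every connected undirected graph, up to a polylogarithmic factor, when the window is at least polylogarithmic (Theorems 1 and 2). The lower bound holds for every window. It implies that no choice of nonnegative pooling weights brings the delay below order $\sqrt n$, even on graphs where unrestricted protocols have constant delay. On expanders we obtain the exact order for every $M$ (Proposition 1). We then prove a lower bound for arbitrary nonlinear local scores with binary observations (Theorem 3).

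Section 2 defines the rules and their delay. Section 3 constructs our algorithm, and Section 4 gives the delay bounds. Section 5 treats arbitrary local scores. Section 6 works out examples, and Section 7 concludes.

## 2 NON-BAYESIAN SOCIAL LEARNING

Let $G$ be a connected undirected graph on $\mathcal N=\{1,\dots,n\}$, $n\ge2$, with distance $d$ and diameter $D$. At each time $k\ge1$, agent $i$ observes $s_{i,k}$ with law $l_i(\cdot|\theta)$, where $\theta$ is the true element of a finite set $\Theta$. Observations are independent over agents and time, and initial beliefs are uniform. A *rule with window $M$* is a recursion

$$
\mu_{i,k}(\theta)\propto\prod_{j}\mu_{j,k-1}(\theta)^{[A_k]_{ij}}\prod_{m=0}^{\min(M,k)-1}l_i(s_{i,k-m}|\theta)^{g_{i,k,m}}. \tag{1}
$$

The weights are deterministic. We require $[A_k]_{ij}\ge0$, with equality if $d(i,j)>1$. The matrices need not be stochastic, and the exponents $g_{i,k,m}$ may have either sign. ORLKL is the case of doubly stochastic $A_k$ and $g\equiv1$.

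Up to a term that does not depend on $\theta$,

$$
\log\mu_{i,k}(\theta)=\sum_{j}\sum_{t\le k}w_{i,k}(j,t)\log l_j(s_{j,t}|\theta)
$$

for a deterministic array $w_{i,k}$. The fusion center uses the array $\mathbf 1_k$, which equals one for $t\le k$ and zero otherwise. Norms and inner products of arrays are Euclidean.

Take $\Theta=\{\pm1\}$ and $s_{i,k}\sim N(\theta\varepsilon,1)$, and let $Q$ be the standard normal tail function. An agent with array $w\ne0$ favors the wrong hypothesis with probability $Q(\varepsilon\langle w,\mathbf 1_k\rangle/\|w\|)$. A fusion center with $N$ observations does so with probability $Q(\varepsilon\sqrt N)$. The comparison between the two does not depend on $\varepsilon$.

**DEFINITION 1.** *A rule has delay at most $\Delta$ if, for all $i$ and all $k>\Delta$,*

$$
w_{i,k}\neq0\quad\text{and}\quad\langle w_{i,k},\mathbf 1_k\rangle\ge\|w_{i,k}\|\sqrt{n(k-\Delta)}. \tag{2}
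$$

Thus every agent at time $k$ is at least as accurate as the fusion center at time $k-\Delta$. Minimizing a quadratic in $\sigma$ shows that (2) is equivalent to

$$
\|\sigma w_{i,k}-\mathbf 1_k\|^2\le n\Delta\quad\text{for some }\sigma>0. \tag{3}
$$

**DEFINITION 2.** *Let $B(i,r)=\{j:d(i,j)<r\}$ and $V_r(S)=\max_i|S\cap B(i,r)|$. Define*

$$
\Gamma=\Gamma(G,M)=\max_{S,\,r}\ \frac{|S|}{n}\left(r\sqrt{\frac{|S|}{V_r(S)}}+\frac{r^2}{M+r}\cdot\frac{|S|}{V_r(S)}\right), \tag{4}
$$

*where $\emptyset\ne S\subseteq\mathcal N$ and $r\in\{1,\dots,D\}$. Let $\Gamma_0$ be the same maximum with $S=\mathcal N$ fixed.*

The choices $r=1$ and $r=D$ give

$$
\Gamma\ge\Gamma_0\ge\max\Big\{\sqrt n+\frac n{M+1},\ D\Big\}. \tag{5}
$$

## 3 MULTISCALE POOLING AND OBSERVATION REUSE

Our algorithm reuses each observation many times with a small exponent, and averages over distance $2^a$ once every $2^a$ periods. We first divide the agents into classes whose balls are large at every scale. Put $q=\lfloor\log_2D\rfloor+1$, $W=q+1$, and

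$$
V^*(S,r)=\max\left\{\frac{|S|^3r^2}{(2q)^3(n\Gamma)^2},\ \frac{|S|^2r^2}{(2q)^2\,n\Gamma\,(M+r)}\right\}. \tag{6}
$$

**LEMMA 1.** *There is a partition of $\mathcal N$ into $L\le1+\log_2n$ classes such that each class $S$ satisfies $V^*(S,1)\le1$ and*

$$
|S\cap B(j,2r)|\ge V^*(S,r)\qquad\text{for all } j\in S,\ r=2^a,\ 0\le a<q.
$$

PROOF. Let $U$ be the set of agents not yet classified. By (4), every set $S'$ with $|S'|\ge|U|/(2q)$ has $V_r(S')\ge V^*(U,r)$. In particular, $V^*(U,1)\le1$.

Repeatedly delete from $U$ any agent $j$ for which, at some $r=2^a$ with $a<q$, fewer than $V^*(U,r)$ remaining agents lie in $B(j,2r)$. The thresholds stay fixed during this process. Let $S'$ be the set deleted on account of a given $r$. When the first member $j$ of $S'\cap B(i,r)$ was deleted, all members of that set remained and lay in $B(j,2r)$. Hence $V_r(S')<V^*(U,r)$, and so $|S'|<|U|/(2q)$.

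More than half of $U$ therefore survives. The survivors form a class $S$, which has the stated properties because $V^*(S,r)\le V^*(U,r)$. Repeat with the deleted agents. $\square$

An agent following (1) holds only one belief. The next lemma, proved in Appendix A, lets a small group of agents hold several. A *register* is a stored log-belief vector.

**LEMMA 2.** *If $n\ge3R+4$, then $\mathcal N$ can be partitioned into connected blocks so that a recursion (1) with row-stochastic $A_k$ can keep $R$ registers in each block. It can perform any of the following operations, in all blocks at once, in $O(R^2)$ rounds.*

*(a) Replace a register by a convex combination of itself and another register of the block.*

*(b) Given disjoint sets of sending and receiving blocks, replace a register of each receiver by a convex combination of itself and the corresponding registers of adjacent senders.*

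*(c) Replace a register $x$ by a weighted average of the vectors $x+u_j$ over the agents $j$ of the block, where $u_j$ is a local term permitted in (1).*

*Every agent's log-belief is always a convex combination of register values and vectors $x+u_j$ that have occurred since the start of the last completed operation (c), or since time zero if there is none.*

We apply Lemma 2 with $R=LW$, so that a block has one register for each class and each *level* $a\in\{0,\dots,q\}$. Give agent $j$ in class $S$ the mass $\nu(j)=1/(L|S|)$. At each level we partition the agents into *cells*.

- At level $0$, the cells are the nonempty intersections of a class with a block.
- At level $0<a<q$, put $r=2^a$ and work in the adjacency graph of the blocks. For each class $S$, choose a maximal family of blocks that meet $S$ and have pairwise distances at least $4r$. Assign every block at distance less than $4r$ from the family to its nearest member, breaking ties by a fixed order. This gives disjoint trees of blocks of depth less than $4r$. Their intersections with $S$ are the cells.
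- At level $q$, the only cell is $\mathcal N$.

Each of these trees contains all blocks at distance less than $2r$ from its root. By Lemma 1, for $0\le a<q$,

$$
\text{every level-}a\text{ cell in a class }S\text{ has at least }V^*(S,2^a)\text{ agents.} \tag{7}
$$

Time is divided into periods of $J=O(R^3)$ rounds, and we assume $M\ge2J$. Agent $j$ in class $S$ reuses each observation in

$$
m_j=\min\{\lceil n\Gamma/|S|\rceil,\ \lfloor M/J\rfloor-1\}
$$

periods. Write $x(j,a)$ for the level-$a$ register of $j$'s class in $j$'s block. All registers start at zero. Let $a(b)$ be the largest $a\le q$ such that $2^a$ divides $b$. Period $b$ of the *multiscale observation reuse* (MSOR) algorithm has three steps.

1. Add to $x(j,0)$ the vector $u_j$, which is $W/(m_j\nu(j))$ times the sum of $j$'s log-likelihood vectors from periods $b-m_j,\dots,b-1$.
2. For each $a\le a(b)$, replace $x(j,a)$ by its $\nu$-average over the level-$a$ cell of $j$.
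3. Replace $x(j,0),\dots,x(j,a(b))$ by their arithmetic mean.

These steps fit the form (1). Step 1 and the level-$0$ average together form one operation (c) per class, and Step 3 uses operations (a). A register of level $a\ge1$ is not needed between multiples of $2^a$. Its average can therefore be computed during the intervening $2^a$ periods, by averaging up the trees and copying down. This takes at most eight operations (b) per period for each class and level. At level $q$, we first average over the classes within each block and then use a breadth-first tree of all blocks.

Registers of a class that is absent from a block serve only as relays. At every multiple of $2^q$ we overwrite them with a level-$0$ register of a class that is present. A period thus needs $O(R)$ operations, which fixes $J$.

## 4 DELAY ANALYSIS

We begin with the lower bound.

**THEOREM 1.** *Every rule (1) with window $M$ has delay at least $\Gamma(G,M)/432$. This remains true if (2) is required only for all sufficiently large $k$.*

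PROOF. Suppose (2) holds for all large $k$. Since $w_{i,k}(j,t)=0$ for $t>k-d(i,j)$, the Cauchy–Schwarz inequality gives $n\Delta\ge\sum_jd(i,j)$. Adding this for two agents at distance $D$ gives $\Delta\ge D/2$.

*Normalization.* Let $\hat w_{i,k}$ be the positive multiple of $w_{i,k}$ given by (3). Then

$$
\hat w_{i,k}=\sum_j[\hat A_k]_{ij}\hat w_{j,k-1}+v_{i,k}, \tag{8}
$$

where $\hat A_k\ge0$ has the support of $A_k$, and $v_{i,k}$ is supported on $\{(i,t):k-M<t\le k\}$. Average (8) over the coordinates with $t\le k-M$. By (3), each $\hat w$ in (8) has an average within $\sqrt{\Delta/(k-M)}$ of one. Hence the row sums of $\hat A_k$ tend to one.

*A potential that local terms cannot change.* Fix $S$ and $r$, and put

$$
T=\lceil4n\Delta/|S|\rceil,\qquad X=|S|T,\qquad Y=V_r(S)\min(M+r,T).
$$

Then $r\le T\le6n\Delta/|S|$, $n\Delta\le X/4$ and $Y\le X$. For a large $t_0$, let $y_{i,k}$ be the restriction of $\hat w_{i,k}$ to $S\times\{t_0+1,\dots,t_0+T\}$. By (3), $\|y_{i,k}\|\le\frac32\sqrt X$. On the same coordinates define

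$$
c_{i,k}(j,t)=\min\Big\{1,\ \frac{\max\{d(i,j),\ k-t-M+1\}}{r}\Big\},\qquad\Phi_{i,k}=\langle c_{i,k},y_{i,k}\rangle .
$$

The array $c_{i,k}$ vanishes on the support of $v_{i,k}$.

Let $d(i,i')\le1$. The arrays $c_{i,k}$ and $c_{i',k-1}$ differ by at most $1/r$ in each coordinate. Among coordinates with $t\le k-1$, they differ only if $j\in B(i,r)\cup B(i',r)$ and $t>k-M-r$. There are at most $2Y$ such coordinates. Since $\hat A_k\ge0$, (8) gives

$$
\Phi_{i,k}\le\sum_{i'}[\hat A_k]_{ii'}\Big(\Phi_{i',k-1}+\frac{3\sqrt{2XY}}{2r}\Big).
$$

We have $\Phi_{i,t_0}=0$, and the row sums tend to one. For $t_0$ large enough, it follows that

$$
\Phi_{i,t_0+T}\le3(T/r)\sqrt{XY}.
$$

*The potential must grow.* At time $t_0+T$, all but at most $Y$ entries of $c_{i,t_0+T}$ equal one. Hence (3) gives

$$
\Phi_{i,t_0+T}\ge X-Y-\sqrt{Xn\Delta}\ge X/2-Y.
$$

As $Y\le(T/r)\sqrt{XY}$, we obtain $X\le64(T/r)^2Y$. Equivalently,

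$$
r^2|S|/V_r(S)\le64\,T\min(M+r,T).
$$

The two terms in the parentheses of (4) are therefore at most $8T$ and $64T$. Their sum is at most $432\,n\Delta/|S|$. $\square$

The upper bound extends to agents with different likelihoods, under the following assumption.

**ASSUMPTION 1.** *The observation alphabets are finite, and all likelihood values are at least $\alpha>0$. For each pair $\theta\ne\theta'$, the total variation distances $\tau_j$ between $l_j(\cdot|\theta)$ and $l_j(\cdot|\theta')$ satisfy $\max_j\tau_j^2\le(\kappa/n)\sum_j\tau_j^2$.*

Identical agents have $\kappa=1$. The best error exponent of a fusion center testing $\theta$ against $\theta'$ is the Chernoff information

$$
I(\theta,\theta')=\max_{0\le z\le1}\ -\sum_j\log\sum_sl_j(s|\theta)^{1-z}l_j(s|\theta')^z .
$$

**THEOREM 2.** *There is an absolute constant $C$ such that the following holds with $\Lambda=C(\log_2n)^C$. If $M\ge\Lambda$, some rule (1) has delay at most $\Lambda\Gamma(G,M)$. Its matrices are row-stochastic, its exponents are nonnegative, and both depend only on $G$ and $M$. Under Assumption 1, the same rule satisfies*

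$$
\mathbb P_\theta\big(\mu_{i,k}(\theta')\ge\mu_{i,k}(\theta)\big)\le\exp\big(-(k-2\kappa\alpha^{-2}\Lambda\Gamma)\,I(\theta,\theta')\big) \tag{9}
$$

*for all $i$, $k$ and $\theta\ne\theta'$.*

PROOF. See Appendix B, which analyzes MSOR. $\square$

On well-connected graphs, the algorithm of [2] is already optimal up to a constant.

**PROPOSITION 1.** *If each $A_k$ is doubly stochastic and $\|A_k-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\|_2\le\lambda<1$, then ORLKL has delay at most*

$$
2M+\frac{2n}{M(1-\lambda)^2}.
$$

PROOF. For $e\ge0$, let $y_e$ be row $i$ of $nA_k\cdots A_{k-e+1}-\mathbf 1\mathbf 1^{\mathsf T}$, so that $\|y_e\|\le n\lambda^e$. Put $y_e=-\mathbf 1$ for $e<0$. Then

$$
\frac nMw_{i,k}(\cdot,k-u)-\mathbf 1=\frac1M\sum_{e=u-M+1}^{u}y_e .
$$

The negative indices contribute an array of norm at most $\sqrt{nM}$. Each $e\ge0$ contributes an array of norm at most $\|y_e\|/\sqrt M$. Hence

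$$
\Big\|\frac nMw_{i,k}-\mathbf 1_k\Big\|\le\sqrt{nM}+\frac{n}{\sqrt M(1-\lambda)},
$$

and (3) applies. $\square$

**REMARK 1.** Suppose $G$ admits weights with $\lambda$ bounded away from one, as bounded-degree expanders do. Use Proposition 1 with window $\min(M,\lceil\sqrt n\rceil)$. Together with Theorem 1 and (5), it shows that the optimal delay is $\Theta(\sqrt n+n/M)$ for every $M\ge1$. The gain from reuse on these graphs is thus of order $\min(M,\sqrt n)$.

**REMARK 2.** As in [2], an agent is judged on the belief that it sends. Theorem 1 does not cover agents who decide with a separate private statistic.

## 5 SOCIAL LEARNING WITH ARBITRARY LOCAL SCORES

The varentropy term of [2] is a nonlinear function of the log-likelihoods. To cover all such modifications, consider

$$
\mu_{i,k}(\theta)\propto\chi_{i,k}(\theta;s_{i,k-M+1},\dots,s_{i,k})\prod_j\mu_{j,k-1}(\theta)^{[A_k]_{ij}}, \tag{10}
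$$

where $A_k$ is as in (1) and the $\chi_{i,k}$ are arbitrary positive functions. We also weaken the goal to a fixed fraction of the centralized exponent. In the *binary model*, $\Theta=\{\pm1\}$ and $s_{i,k}\in\{\pm1\}$ has mean $\theta\varepsilon$.

**THEOREM 3.** *Let $0<\gamma\le1$, and let $T$ be a positive integer. Suppose that for every $0<\varepsilon\le1/2$ some rule (10), which may depend on $\varepsilon$, satisfies*

$$
\mathbb P_\theta\big(\mu_{i,k}(-\theta)\ge\mu_{i,k}(\theta)\big)\le e^{-\gamma nk\varepsilon^2}\qquad\text{for all }i,\ \theta,\ k\ge T \tag{11}
$$

*in the binary model. Then $T\ge c\,\Gamma_0(G,M)/\log n$, where $c>0$ depends only on $\gamma$.*

PROOF. See Appendix C. $\square$

**REMARK 3.** By Hoeffding's inequality, a rule (1) with delay $\Delta$ satisfies (11) with $\gamma=1/4$ and $T=\lceil2\Delta\rceil$. So when $\Gamma_0$ is comparable to $\Gamma$ and $M\ge\Lambda$, no local score improves this time by more than a polylogarithmic factor over the rule of Theorem 2. On expanders, the possible improvement over ORLKL with its best window is $O(\log n)$.

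## 6 EXAMPLES

Suppose that all balls of radius $r$ have the same size $V(r)$, up to a constant factor. Take a maximal set of agents at pairwise distances at least $r$. Their balls of radius $r$ cover $\mathcal N$, and their balls of radius $\lceil r/2\rceil$ are disjoint. Hence $|S|/V_r(S)=O(n/V(\lceil r/2\rceil))$ for every $S$, and

$$
\Gamma\asymp\Gamma_0\asymp\max_{1\le r\le D}\left(r\sqrt{\frac n{V(r)}}+\frac{nr^2}{(M+r)V(r)}\right).
$$

This gives the first three rows of Table 1. The last row follows from Remark 1.

*Table 1. Order of $\Gamma(G,M)$*

| Network | $\Gamma(G,M)$ |
|---|---|
| Ring | $n$ |
| $V(r)\asymp r^\zeta$, $1<\zeta<2$ | $n^{1/\zeta}+n/M^{\zeta-1}$ |
| Grid of fixed dimension at least two, with equal sides | $\sqrt n+n/M$ |
| Bounded-degree expander, complete graph | $\sqrt n+n/M$ |

On a ring, no window brings the delay below order $n$. At the other extreme, for $M\ge\Lambda$ a planar grid is as fast as the complete graph up to a polylogarithmic factor, although its spectral gap is only of order $1/n$.

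## 7 CONCLUSION

For Gaussian observations and windows of at least polylogarithmic length, the volume parameter $\Gamma(G,M)$ determines the optimal delay of geometric pooling up to a polylogarithmic factor. Observation reuse lowers the delay from order $n$ to order $\sqrt n$ on expanders, and no rule of the form (1) does better on any graph. We have not determined the logarithmic factors, or the optimal delay on general graphs for shorter windows. MSOR is also designed from the whole graph, and it remains open whether weights chosen from local information can match it.

## A PROOF OF LEMMA 2

Put $h=3R+4$. Choose a maximal set of agents at pairwise distances at least $2h$. Assign every agent to the nearest of them, breaking ties by a fixed order. The resulting blocks have at least $h$ agents and have spanning trees of depth less than $2h$.

Split each tree at a centroid into two subtrees that share only this vertex, the *hub*, and that each contain at least a third of the edges. Either half can hold the $R$ registers and one spare register at agents other than the hub. The other half is then the *workspace*.

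Row-stochastic updates can do each of the following in $O(h)$ rounds.

- An agent can replace its value by a convex combination of that value and the value of any other agent in the block, with all other values unchanged at the end. To do so, carry the second value to a neighbor of the agent by swaps along the tree, pool, and undo the swaps.
- The hub's value can be copied to the whole workspace.
- Any weighted average of the values in the workspace can be brought to the hub, by averaging from the leaves inward.

The first item gives (a). It also moves all registers to the other half in $O(Rh)$ rounds.

For (b), fix one edge between each adjacent sender and receiver. Run four stages, one for each choice of the senders' workspace and the receivers' workspace. Assign each fixed edge to one stage in which both of its ends lie in workspaces. In a stage, the blocks copy the relevant register over their workspaces, the receiving ends of the assigned edges pool across them, and each receiver averages its workspace back into the register. Four successive convex updates of this kind produce any prescribed convex combination.

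For (c), copy $x$ to the spare register. Copy $x$ over one half, let its agents add their terms, and average the results into $x$. Do the same with the spare register and the other half. Then combine the two by (a).

Operation (c) overwrites every agent's value with a register value. Apart from the additions of $u_j$, all updates are convex combinations. This proves the last assertion. $\square$

## B PROOF OF THEOREM 2

Write $x\preceq y$ if $x\le C'(\log_2n)^{C'}y$ for an absolute constant $C'$. Put

$$
\varphi(w)=|w-1|+(w-1)^2,\qquad\mathcal E_k(w)=\sum_j\sum_{t\le k}\varphi(w(j,t)).
$$

We prove that

$$
\mathcal E_k(w_{i,k})\preceq n\Gamma\quad\text{for all }i,k, \tag{12}
$$

which gives the delay bound by (3).

If $n<3LW+4$, then $n$ is bounded by an absolute constant. In that case use each observation once, with exponent $n$, and take a fixed primitive doubly stochastic matrix. The weights converge to one geometrically, so (12) holds. Otherwise use MSOR, which is allowed because $2J\preceq1$.

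**Step 1: Reduction.** Call a value of $x(i,0)$ just after Step 1 or Step 3 of the algorithm a *basic value*. The initial zero is a basic value of period $0$. At each multiple of $2^q$, every register holds a basic value. By Lemma 2, every log-belief is therefore a convex combination of basic values from the last $O(2^q)$ periods.

The function $\mathcal E_k$ is convex, and each round of observations with zero weight adds $2n$ to it. Also $nJ2^q\preceq nD\le n\Gamma$. The weights are constant within each period. It thus suffices to show, for a basic value of agent $i$ in period $b$, that

$$
\sum_j\sum_{u=1}^{b-1}\varphi(w_u(j))\preceq n\Gamma, \tag{13}
$$

where $w_u(j)$ is the weight of $j$'s observations from period $b-u$.

**Step 2: A backward chain.** Steps 2 and 3 of period $b'$ apply the following Markov kernel to the registers. A state $(j,a)$ with $a>a(b')$ stays fixed. Any other state draws $a'$ uniformly from $\{0,\dots,a(b')\}$, draws $j'$ from $\nu$ conditioned on the level-$a'$ cell of $j$, and moves to $(j',a')$.

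Start this chain at $(i,0)$ and apply the kernels in reverse time order. Let $(j_e,a_e)$ be its state when it reaches Step 1 of period $b-e$. Let $a_e^*$ be the highest level visited so far. Then

$$
w_u(j)=\frac1{m_j}\sum_{e=u-m_j}^{u-1}h_e(j),\qquad h_e(j)=\frac{W\,\mathbb P(j_e=j,\ a_e=0)}{\nu(j)}, \tag{14}
$$

with $h_e=0$ for $e<0$.

By stage $e$ the chain has used at least $e$ kernels with consecutive indices. Let $a<q$. At each index divisible by $2^{a+1}$, a chain that has not yet exceeded level $a$ does so with probability at least $1/W$. Therefore

$$
\sum_{e\ge0}\mathbb P(a_e^*\le a)\le W2^{a+1}. \tag{15}
$$

The levels form a Markov chain by themselves. Given their whole sequence, the agent coordinate moves by kernels that preserve $\nu$. Split $h_e=\sum_{a=0}^qh_e^a$ according to the value $a$ of $a_e^*$.

Given a level sequence with $a_e^*=q$, the agent $j_e$ has law $\nu$. Moreover, once a kernel with index divisible by $2^q$ has been used, $a_e$ is uniform on $\{0,\dots,q\}$. Before that, $a_e^*<q$ surely. In both cases,

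$$
h_e^q(j)=1-z_e,\qquad0\le z_e\le\min\{1,\ W\,\mathbb P(a_e^*<q)\}. \tag{16}
$$

For $e<0$ put $z_e=1$.

Given a level sequence with $a_e^*=a<q$, the chain has stayed in the class $S$ of $i$, where $\nu$ is uniform. If $a\ge1$, it has been averaged over a level-$a$ cell, and later kernels do not increase its largest point probability. If $a=0$, we use $V^*(S,1)\le1$. By (7), with $r=2^a$,

$$
\sum_jh_e^a(j)\le WL|S|\,\mathbb P(a_e^*=a),\qquad\max_jh_e^a(j)\le\frac{WL|S|}{V^*(S,r)}\,\mathbb P(a_e^*=a). \tag{17}
$$

**Step 3: Summation.** Let a bar denote the moving average in (14). Then $w_u(j)-1=-\bar z_u(j)+\sum_{a<q}\bar h_u^a(j)$, and so

$$
\varphi(w_u(j))\le2\bar z_u(j)+\sum_{a<q}\bar h_u^a(j)+q\sum_{a<q}\bar h_u^a(j)^2 .
$$

By (15) and (16),

$$
\sum_{j,u}\bar z_u(j)\le\sum_jm_j+nW^22^q\le2Ln\Gamma+2nW^2D\preceq n\Gamma .
$$

Fix $a<q$ and $r=2^a$. Let $m$ be the common value of $m_j$ on $S$. By (15) and (17),

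$$
\sum_{j,u}\bar h_u^a(j)\preceq|S|r\le n\Gamma,\qquad\max_{j,u}\bar h_u^a(j)\preceq\frac{|S|}{V^*(S,r)}\min\Big\{1,\frac rm\Big\}.
$$

Consequently,

$$
\sum_{j,u}\bar h_u^a(j)^2\preceq\frac{|S|^2r^2}{V^*(S,r)(m+r)} .
$$

If $m\ge n\Gamma/|S|$, the first term of (6) bounds the right side by $(2q)^3n\Gamma$. Otherwise $m=\lfloor M/J\rfloor-1\ge M/(3J)$, and the second term of (6) bounds it by $3J(2q)^2n\Gamma$. This proves (13), and hence (12).

**Step 4: General likelihoods.** Let $Z_j=\log(l_j(s|\theta)/l_j(s|\theta'))$ and $f_j(x)=\log\mathbb E_\theta e^{-xZ_j}$. Assumption 1 gives $|Z_j|\le\tau_j/\alpha$, so $0\le f_j''\le\tau_j^2/\alpha^2$ on $\mathbb R$. Since $f_j(0)=f_j(1)=0$, we also have $|f_j'|\le\tau_j^2/\alpha^2$ on $[0,1]$. For $z\in[0,1]$, Taylor's theorem gives

$$
f_j(zw)\le f_j(z)+\alpha^{-2}\tau_j^2\varphi(w).
$$

The standard inequality $\tau_j^2\le1-e^{2f_j(1/2)}$ gives $\sum_j\tau_j^2\le2I(\theta,\theta')$. Apply Markov's inequality with the $z$ that attains $I(\theta,\theta')$. The logarithm of the probability in (9) is at most

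$$
\sum_j\sum_{t\le k}f_j\big(zw_{i,k}(j,t)\big)\le-\Big(k-\frac{2\kappa}{\alpha^2n}\mathcal E_k(w_{i,k})\Big)I(\theta,\theta').
$$

Now (9) follows from (12). $\square$

## C PROOF OF THEOREM 3

We show that a rule satisfying (11) must be able to reverse a consensus in $O(T)$ rounds, and that nonnegative pooling limits the speed of such a reversal. Implied constants may depend on $\gamma$. Since $\Gamma_0\le2n^2$, we may assume that $n$ is large and $T\le n^2$. Choose

$$
\varepsilon^2=\frac{12\log n}{\gamma nT},\qquad\delta=n^{-12}.
$$

Let $\psi_{i,k}=\log(\mu_{i,k}(1)/\mu_{i,k}(-1))$. Then $\mathbb P_\theta(\theta\psi_{i,k}\le0)\le\delta$ for $k\ge T$.

Suppose two product laws differ only in the signs of the means of at most $N$ observations. For one observation, the $\chi^2$ divergence is $4\varepsilon^2/(1-\varepsilon^2)\le6\varepsilon^2$. The Cauchy–Schwarz and Pinsker inequalities give, for every event $F$,

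$$
\mathbb P'(F)^2\le e^{6N\varepsilon^2}\mathbb P(F),\qquad|\mathbb P'(F)-\mathbb P(F)|\le2\varepsilon\sqrt N. \tag{18}
$$

**Step 1: The diameter.** The event $\{\psi_{i,T}>0\}$ depends on at most $T|B(i,T)|$ observations. Applying (18) to it gives $|B(i,T)|\ge\gamma n/12$ for every $i$. A shortest path of length $D$ carries at least $D/(2T)$ disjoint balls of radius $T$. Hence $D\le24T/\gamma$.

Fix $r\le D$, and put

$$
V=V_r(\mathcal N),\qquad H=\lceil8T/(\gamma r)\rceil,\qquad k_e=T+er\quad(0\le e\le H).
$$

Then $H=O(T/r)$ and $8T/\gamma\le k_H=O(T)$. If $Vk_H\varepsilon^2>1/144$, then $n/V=O(\log n)$. The term of $\Gamma_0$ indexed by $r$ is then $O(D\log n)=O(T\log n)$, as required. So assume $Vk_H\varepsilon^2\le1/144$.

**Step 2: Bounds on the local terms.** Composing $r$ rounds gives

$$
\psi_{\cdot,k_e}=P_e\psi_{\cdot,k_{e-1}}+u_{\cdot,e}
$$

with a nonnegative matrix $P_e$. The term $u_{i,e}$ depends on at most $N=V\min(M+r,k_H)$ observations, all belonging to agents in $B(i,r)$. Put $\eta=\varepsilon\sqrt N$.

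Each $\psi_{i,k}$ is a sum over agents of functions of their own observations. For fixed $(i,e)$ we can therefore write

$$
\psi_{i,k_e}=U+Z,\qquad(P_e\psi_{\cdot,k_{e-1}})_i=U'+Z,\qquad u_{i,e}=U-U'.
$$

Here $U$ and $U'$ depend only on the agents in $B(i,r)$, and $Z$ depends only on the others. Let $\rho_\pm$ be a median of $Z$ under $\mathbb P_{\pm1}$. Each of $U+Z$ and $U'+Z$ has the strictly wrong sign with probability at most $n\delta$. By independence,

$$
\mathbb P_{1}(U<-\rho_+)\le2n\delta,\qquad\mathbb P_{-1}(U>-\rho_-)\le2n\delta,
$$

and the same holds for $U'$. By (18), each of these events has probability at most $2\sqrt{n\delta}$ under any assignment of signs to the means.

**Step 3: Four coupled runs.** Draw independent observation arrays $s^+$ and $s^-$ under the two hypotheses. For signs $x,y$, let run $xy$ use $s^x$ up to time $T$ and $s^y$ afterward. Let $\mathcal G$ be the event that

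- $\psi^{++}_{i,k_e}>0>\psi^{--}_{i,k_e}$ for all $i$ and $0\le e\le H$;
- $\psi^{-+}_{1,k_H}>0>\psi^{+-}_{1,k_H}$;
- in all four runs and for all $(i,e)$, both $U$ and $U'$ lie in $[-\rho_+,-\rho_-]$.

The law of run $-+$ differs from $\mathbb P_1$ in $nT$ observations, and similarly for run $+-$ and $\mathbb P_{-1}$. By (11), (18) and $k_H\ge8T/\gamma$, the second condition fails with probability at most $2\delta$. A union bound gives

$$
\mathbb P(\mathcal G^c)=O(nH\sqrt{n\delta})=O(n^{-5/2})\le\min\{\eta,1/24\},
$$

because $\eta\ge\varepsilon\ge n^{-3/2}$. Define the vectors

$$
p_e=\mathbb E\big[(\psi^{++}_{\cdot,k_e}-\psi^{--}_{\cdot,k_e})1_{\mathcal G}\big],\qquad\tilde p_e=\mathbb E\big[(\psi^{+-}_{\cdot,k_e}-\psi^{-+}_{\cdot,k_e})1_{\mathcal G}\big].
$$

Then $\tilde p_0=p_0\ge0$, while the first entry of $\tilde p_H$ is negative.

**Step 4: The speed of reversal.** Fix $(i,e)$. Put $\ell=\rho_+-\rho_-$, which is nonnegative because $\mathcal G$ is nonempty, and let $z=-(\rho_++\rho_-)/2$.

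If $\mathbb P_1(U'\ge z)\ge1/2$, then $U'+Z\ge\ell/2$ in run $++$ with probability at least $1/4$. Otherwise (18) gives $\mathbb P_{-1}(U'\le z)\ge1/3$, and $U'+Z\le-\ell/2$ in run $--$ with probability at least $1/6$. On $\mathcal G$, the sum $U'+Z$ is nonnegative in the first run and nonpositive in the second. Hence

$$
(P_ep_{e-1})_i\ge\Big(\frac16-\frac1{24}\Big)\frac\ell2=\frac\ell{16}.
$$

On $\mathcal G$, the term $u_{i,e}$ equals its truncation to $[-\ell,\ell]$ in every run. By (18), its expectations on $\mathcal G$ in any two runs differ by at most

$$
4\ell\eta+2\ell\,\mathbb P(\mathcal G^c)\le100\eta\,(P_ep_{e-1})_i .
$$

With $\xi=1+100\eta$, we obtain the entrywise inequalities

$$
p_e\le\xi P_ep_{e-1},\qquad\tilde p_e\ge P_e\tilde p_{e-1}-(\xi-1)P_ep_{e-1}.
$$

Since $P_e\ge0$, induction gives

$$
p_e\le\xi^eP_e\cdots P_1p_0,\qquad\tilde p_e\ge(2-\xi^e)P_e\cdots P_1p_0 .
$$

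The vector $\tilde p_H$ has a negative entry, so $\xi^H>2$ and $\eta H>1/200$. Substituting the values of $\eta$, $H$ and $\varepsilon$ yields

$$
nr^2/V=O\big(T\min(M+r,T)\log n\big).
$$

Both $r\sqrt{n/V}$ and $nr^2/(V(M+r))$ are therefore $O(T\log n)$. Maximizing over $r$ completes the proof. $\square$
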